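\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}[mythm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydefn}[mythm]{Definition}
\newtheorem{myrem}[mythm]{Remark}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\p{\mathbb P}
\def\C{\mathscr C}
\def\G{\mathscr G}
\def\F{\mathscr F}
\def\S{\mathcal S}
\def\Po{\mathcal N}
\def\La{\Lambda}
\def\veps{\varepsilon}
\def\d{\mathrm{d}}
\def\one{\mathbf 1}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Generic existence of optimal feedback controls without convexity for elliptic regime-switching diffusions with rotatable noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regime-switching diffusions whose drift, covariance and transition rates depend on an action taken from an arbitrary compact metric space. The coefficients are bounded and Lipschitz in the state, the covariance is uniformly elliptic, and the controller may apply an orthogonal matrix to the Brownian increments at no cost. We prove that, for a dense $G_\delta$ set of bounded uniformly continuous running costs, every initial state admits an optimal feedback control under which the state is a strong solution. The action is Markov and the orthogonal matrix is path dependent. No convexity is assumed, so the result covers finite action sets, where the optimal covariance jumps. For smooth data it suffices to perturb the cost by a term independent of the position plus a term independent of the action. Genericity cannot be dropped: for a system with two actions in any dimension $d\geq2$, costs without an optimal strong control are dense among those for which neither constant action is always optimal.
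\end{abstract}

\section{Introduction}

This work concerns the existence of optimal feedback controls for a regime-switching diffusion $(X_t,\La_t)$ when the control acts on the drift, on the diffusion coefficient and on the transition rates. As in Shao \cite{Shao}, we ask two things of a feedback control. It must be a function of the past of the state, and the state must be a strong solution, that is, a function of the past of the noise. The second requirement is what allows the control to be run on a given source of noise.

The classical route to such controls goes through the Bellman equation; see Fleming and Rishel \cite{FR} and Krylov \cite{K80}. For a uniformly elliptic system it produces a Borel feedback. If the diffusion coefficient is Lipschitz and uncontrolled, the closed-loop equation has a strong solution by Veretennikov's theorem \cite{Ver}. If the diffusion coefficient is controlled, one usually needs regularity of the optimal volatility, such as Lipschitz continuity; see Borkar \cite{Bor}. This already fails for two actions, since the volatility jumps across an unknown free boundary. Strong solutions with jumping volatility are known in dimension one and for special flat interfaces \cite{LG,FIKP}. The discontinuity of the optimal feedback is the difficulty singled out in the introduction of \cite{Shao}.

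The other route is compactness. It yields optimal weak solutions, with relaxed controls or under a convexity condition \cite{ENJ,HL}. Shao \cite[Theorem 2.3]{Shao} states that it also yields optimal feedback controls with strong solutions, for all lower semicontinuous costs bounded from below and without convexity. However, Lemma 2.4 of that paper infers pointwise convergence of controls from weak convergence, and the statement needs further hypotheses (Remark \ref{rem-shao}). Wang and Zhang \cite{WZ} had given a diffusion control problem with a weak optimum and no strong one, based on an equation without strong solutions; cf.\ Barlow \cite{Bar}.

Whether a solution is strong depends on the square root chosen for the covariance, whereas the weak control problem does not. It is therefore natural to let the controller choose the square root. Cox and Robinson \cite{CR} used such freedom in a radially symmetric martingale control problem. Following \'Emery and Schachermayer \cite{ES}, they showed that the optimal process is generated by a Brownian motion different from the one in its equation. On the other hand, Tsirelson \cite{Tsi} proved that some diffusions are not generated by any Brownian motion.

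We show that, with this freedom, the existence statement of \cite{Shao} is true for generic costs. Theorem \ref{t1} applies in every dimension, to uniformly elliptic systems with bounded Lipschitz coefficients and any compact metric space of actions. Here ``generic'' refers to a dense $G_\delta$ set of bounded uniformly continuous running costs, and one such set serves all initial data. To our knowledge, no earlier general existence theorem for strong optimal controls covers discontinuous optimal volatility in dimension $d\geq2$. Theorem \ref{t2} shows that the exceptional costs cannot be removed, even for two actions with constant coefficients.

The main idea is to avoid studying the free boundary by making it move. We add a small price for each action, oscillating with period $h$, so that the switching surfaces sweep through the state space at speed of order $1/h$. We then compare the optimal process with the solution of a Lipschitz equation. There are about $1/h$ crossings, and a crude estimate gives an error of order $h$ at each, which is just too large. But almost all crossings involve a single surface and are essentially one-dimensional, and this improves the error to $o(h)$. Between crossings there is time to remove the error by reflecting the noise. A category argument turns these approximations into an exact strong solution.

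Several ingredients are borrowed. Fast auxiliary oscillations are known in deterministic control as dither \cite{ZS}, and generic existence without convexity is familiar in the calculus of variations \cite{IZ}. The estimate at one crossing adapts the arguments of Yamada and Watanabe \cite{YW} and Le Gall \cite{LG}. The reflection is a variant of the coupling of Lindvall and Rogers \cite{LR}. The category argument is modelled on the Burton--Rothstein approach to isomorphism theorems \cite{BR}; see also \cite{BL}. The proof of non-existence uses Tsirelson's comparison of two slightly decorrelated copies \cite{Tsi}.

Section 2 introduces the controls and proves the existence theorem. Section 3 constructs the costs without optimal controls. The Appendix contains the facts we need about the Bellman system.

\section{Existence of optimal controls for generic costs}

\subsection{Framework and main result}

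Fix $T>0$, $\S=\{1,\dots,N\}$ and a compact metric space $(A,d_A)$ of actions. We write $\mathrm O(d)$ for the orthogonal group and call its elements rotations, reflections included. The space $C^{1,2}_u$ consists of the functions of $(t,x)$ which, together with their derivatives $\partial_t$, $D$, $D^2$, are bounded and uniformly continuous. Filtrations are augmented in the usual way.

The data are $b(x,i,u)\in\R^d$, $\sigma(x,i,u)\in\R^{d\times d}$, rates $q_{ij}(x,u)\geq0$ for $i\neq j$, and a terminal cost $g$. We assume the following.
\begin{itemize}
\item[(H1)] $b,\sigma,q_{ij}$ are bounded, uniformly continuous, and Lipschitz in $x$ uniformly in $u$.
\item[(H2)] $a:=\sigma\sigma^{\top}\geq\kappa\,\mathrm{Id}$ for some $\kappa>0$.
\item[(H3)] $g:\R^d\to\R$ is bounded and lower semicontinuous.
\end{itemize}
Let $M_0>\sup q_{ij}$ be positive. Let $B$ be a $d$-dimensional Brownian motion and $\Po$ an independent Poisson random measure on $[0,T]\times[0,NM_0]$ with Lebesgue intensity. Starting from $(X_s,\La_s)=(x,i)$, the controlled system is
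\begin{align}
\d X_t&=b(X_t,\La_t,u_t)\,\d t+\sigma(X_t,\La_t,u_t)\,O_t\,\d B_t,\label{e-X}\\
\d\La_t&=\int\vartheta(X_t,\La_{t-},u_t,z)\,\Po(\d t,\d z),\label{e-L}
\end{align}
where $\vartheta(x,i,u,z)=\sum_{j\neq i}(j-i)\one_{\{0\leq z-(j-1)M_0<q_{ij}(x,u)\}}$.

\begin{mydefn}\label{def-1}
A \emph{strong control} is an $A\times\mathrm O(d)$-valued process $(u_t,O_t)_{s\leq t\leq T}$ which is predictable for the filtration generated by the increments of $B$ and $\Po$ after $s$. It is a \emph{feedback control} if, in addition, for almost every $t$ the pair $(u_t,O_t)$ is measurable with respect to the completion of $\sigma\{(X_r,\La_r);\,s\leq r\leq t\}$.
\end{mydefn}

By (H1), each strong control determines a unique solution of \eqref{e-X}--\eqref{e-L}, adapted to the noise: one solves \eqref{e-X} between consecutive atoms of $\Po$.

We compare feedback controls with a much larger class. Put
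\[
L^u\psi(x,i)=\tfrac12\mathrm{tr}\big(aD^2\psi\big)+b\cdot D\psi+\sum_{j\neq i}q_{ij}(x,u)\big(\psi(x,j)-\psi(x,i)\big).
\]
A \emph{relaxed control} is a triple $(X,\La,\mu)$ on any filtered probability space. Here $X$ is continuous, $\La$ is c\`adl\`ag, both are adapted and start from $(x,i)$ at time $s$, and $\mu_t$ is a progressive process of probability measures on $A$. We require that
$\psi(X_t,\La_t)-\int_s^t\int_AL^u\psi(X_r,\La_r)\,\mu_r(\d u)\d r$
be a martingale for every $\psi\in C_b^2$. A strong control gives a relaxed control with $\mu_t=\delta_{u_t}$.

Let $\C$ be the Banach space of bounded uniformly continuous functions on $[0,T]\times\R^d\times\S\times A$, with the supremum norm. For $f\in\C$ the cost is
\[
J_f=\E\Big[\int_s^T\!\!\int_Af(t,X_t,\La_t,u)\,\mu_t(\d u)\d t+g(X_T)\Big].
\]
The value $V_f(s,x,i)$ is the infimum of $J_f$ over feedback controls. Finally, $\C_0$ is the closed subspace of $\C$ formed by the functions $\lambda(t,i,u)+\varphi(t,x,i)$.

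\begin{mythm}\label{t1}
Assume (H1)--(H3).

$\mathrm{(a)}$ There is a dense $G_\delta$ set $\G\subset\C$ with the following property. For each $f\in\G$ there is a Borel map $u^*:[0,T]\times\R^d\times\S\to A$ such that, for every $(s,x,i)\in[0,T)\times\R^d\times\S$, some feedback control $(u_t,O_t)$ with
\[
u_t=u^*(t,X_t,\La_{t-})
\]
minimizes $J_f$ among all relaxed controls. In particular, it attains $V_f(s,x,i)$.

$\mathrm{(b)}$ Let $f_0\in\C$ be Lipschitz in $(t,x)$ uniformly in $u$. Suppose that $a,b,q_{ij},f_0$ belong to $C^{1,2}_u$ for each regime and each action. Then $\G\cap(f_0+\C_0)$ is a dense $G_\delta$ subset of $f_0+\C_0$.
\end{mythm}

\begin{myrem}
The set $A$ may be finite, or it may be the product $\mathscr P(U)\times\mathscr P(U)$ used in \cite{Shao} for the two kinds of controls. In (b), the interaction between position and action in the cost is left unchanged. When $N=1$, our construction gives an optimal process that generates exactly the filtration of $B$. The rotation $O_t$ depends on the past and on the initial datum. We make no claim for $O_t\equiv\mathrm{Id}$, and none about uniqueness for the closed-loop equation.
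\end{myrem}

\subsection{Proof of Theorem \ref{t1}}

We begin with some preparations. We use the following consequence of Krylov's estimate \cite[Chapter 2]{K80}.
\begin{itemize}
\item[(K)] Consider It\^o processes $X$ that start in a fixed bounded set and have fixed bounds on the drift, the covariance and the inverse covariance. If Borel functions $F_k$ are uniformly bounded and tend to zero Lebesgue almost everywhere, then $\E\int_s^T|F_k(t,X_t)|\,\d t\to0$ uniformly over these processes.
\end{itemize}

The first lemma is standard and is proved in the Appendix.

\begin{mylem}\label{l-hjb}
Let $f\in\C$ be Lipschitz in $(t,x)$ uniformly in $u$. There is a bounded function $w$ on $[0,T)\times\R^d\times\S$, of class $C^{1,2}_u$ on $[0,T']\times\R^d$ for every $T'<T$, which solves $\min_u(\partial_tw+L^uw+f)=0$ and has the following property.

Let $v$ have the same regularity and coincide with $w$ for $t$ near $T$. Let $f'\in\C$, and suppose that $\Gamma:=\partial_tv+L^uv+f'$ satisfies $\min_u\Gamma=0$. Then $V_{f'}=v$, and every relaxed control satisfies
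\begin{equation}\label{e-ver}
J_{f'}=v(s,x,i)+\E\int_s^T\!\!\int_A\Gamma(t,X_t,\La_t,u)\,\mu_t(\d u)\d t.
\end{equation}
\end{mylem}

Call a relaxed control \emph{observable} if $\mu_t=\delta_{u_t}$, where $u$ is predictable for the filtration $(\F_t)$ generated by $(X,\La)$. In that case, put $b_t=b(X_t,\La_t,u_t)$ and let $\sigma_t=a^{1/2}(X_t,\La_t,u_t)$ be the positive square root. Then
\[
\beta_t=\int_s^t\sigma_r^{-1}(\d X_r-b_r\d r)
\]
is an $(\F_t)$-Brownian motion and $\d X_t=b_t\d t+\sigma_t\d\beta_t$.

For $n\geq2$ put $T_n=(1-1/n)T$. An observable control with $s<T_n$ is \emph{$n$-trackable} if there are bounded Borel coefficients $\tilde b(t,y,i)$, $\tilde\sigma(t,y,i)$, uniformly Lipschitz in $y$, and an $(\F_t)$-predictable $\mathrm O(d)$-valued process $R$, such that the solution of
\begin{equation}\label{e-Y}
\d Y_t=\tilde b(t,Y_t,\La_t)\,\d t+\tilde\sigma(t,Y_t,\La_t)R_t\,\d\beta_t,\qquad Y_s=x,
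\end{equation}
satisfies
\[
\p\Big(\sup_{s\leq t\leq T_n}|X_t-Y_t|>\frac1n\Big)+\E\int_s^T\one_{\{R_t\neq\mathrm{Id}\}}\d t\leq\frac1n.
\]

The next lemma is the core of the argument. It says that feedbacks with rapidly moving switching surfaces are trackable, and that this property is stable. We write $\{t\}$ for the fractional part of $t$.

\begin{mylem}\label{l-track}
Fix $n\geq2$. Let $G^1,\dots,G^m\in C^{1,2}_u([0,T_n]\times\R^d)$ be such that the sets $\{G^\ell=G^{\ell'}\}$, $\ell\neq\ell'$, are Lebesgue null. For $h>0$ put
\[
S^\ell(t,x)=G^\ell(t,x)-\{t/h\},
\]
and let $u_h(t,x,i)$ be a Borel $A$-valued map such that
\begin{equation}\label{e-sign}
u_h(t,x,i)=u_h(t,y,i)\quad\text{whenever }S^\ell(t,x)S^\ell(t,y)>0\text{ for all }\ell.
\end{equation}
Then for every sufficiently small $h$ there is $\eta>0$ such that every observable control with $s<T_n$, $|x|\leq n$ and $\E\int_s^{T_n}d_A\big(u_t,u_h(t,X_t,\La_t)\big)\d t\leq\eta$ is $n$-trackable.
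\end{mylem}

\begin{mylem}\label{l-rot}
Suppose that an observable control is $n$-trackable for all large $n$. Then there is an $(\F_t)$-predictable $\mathrm O(d)$-valued process $P$ such that, with $W=\int_s^\cdot P\,\d\beta$, each $X_t$ is measurable with respect to the completion of $\sigma\{(W_r,\La_r);\,s\leq r\leq t\}$.
\end{mylem}

These two lemmas are proved in Section \ref{s-lem}.

\medskip
\noindent\textbf{Proof of Theorem \ref{t1}.}
Consider the costs $f$ for which there is a Borel map $u^{(n)}$ with the following property. For $s<T_n$ and $|x|\leq n$, every optimal relaxed control satisfies
\begin{equation}\label{e-conc}
\E\int_s^{T_n}\!\!\int_Ad_A\big(u,u^{(n)}(t,X_t,\La_t)\big)\,\mu_t(\d u)\d t\leq2^{-n},
\end{equation}
and is $n$-trackable if it is observable. Let $\G_n$ be the interior in $\C$ of this set of costs, and let $\G=\bigcap_{n\geq2}\G_n$. In the first two steps we show that $\G_n$ is dense in $\C$ and, in case (b), that it meets $f_0+\C_0$ in a dense set. The density assertions then follow from Baire's theorem.

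\textbf{Step 1}. We construct the moving switching surfaces.

By mollification it suffices to approximate a cost $f$ that is Lipschitz in $(t,x)$ uniformly in $u$ and, in case (b), belongs to $C^{1,2}_u$ for each $(i,u)$. Fix $\veps>0$, and let $w$ be given by Lemma \ref{l-hjb}. Choose a smooth function $\chi:[0,T]\to[0,1]$ which equals $1$ on $[0,T_n]$ and vanishes near $T$. Put
\[
v=w+\chi(\tilde w-w),\qquad H^0=\partial_tv+L^uv+f,
\]
where $\tilde w$ is a mollification of $w$ in $(t,x)$, so fine that $|\min_uH^0|\leq\veps$.

In case (b) let $H=H^0$. In case (a) let $H=H^0+\chi(\tilde H^0-H^0)$, where $\tilde H^0$ is a mollification in $(t,x)$ such that $|H-H^0|\leq\veps$. In both cases $H(\cdot,\cdot,i,u)\in C^{1,2}_u([0,T_n]\times\R^d)$ and $|\min_uH|\leq2\veps$, and $\min_uH=0$ for $t$ near $T$.

By uniform continuity, there are distinct $u_1,\dots,u_p\in A$ such that the functions $H_k=H(\cdot,u_k)$ satisfy $\min_kH_k\leq\min_uH+\veps$ for $t\leq T_n$. For constants $c_{ik}\in[0,\veps]$ define prices
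\[
\pi_k(t,i)=-4\veps+c_{ik}+\frac{\veps k}{p}\{t/h\}\in[-4\veps,-2\veps].
\]
Let $u_h(t,x,i)=u_k$, where $k$ is the smallest index minimizing $H_k+\pi_k$. For each triple $\ell=(i,k,k')$ with $k<k'$ put
\[
G^\ell(t,x)=\frac{p}{\veps(k'-k)}\big(H_k(t,x,i)-H_{k'}(t,x,i)+c_{ik}-c_{ik'}\big).
\]
These functions do not depend on $h$, and
\begin{equation}\label{e-diff}
(H_k+\pi_k)-(H_{k'}+\pi_{k'})=\frac{\veps(k'-k)}{p}\,S^\ell.
\end{equation}
Hence \eqref{e-sign} holds. For $\ell\neq\ell'$, the difference $G^\ell-G^{\ell'}$ is a fixed function plus a nonzero linear form in $(c_{ik})$. By Fubini's theorem we can choose the $c_{ik}$ so that all the sets $\{G^\ell=G^{\ell'}\}$ are null.

Now fix $h$ and $\eta\leq2^{-n}$ as in Lemma \ref{l-track}, with $1/h>\max_\ell\sup|\partial_tG^\ell|$. Then $S^\ell$ is strictly decreasing in $t$ within each period, so $\{S^\ell=0\}$ is null.

\textbf{Step 2}. We construct a cost near $f$ whose nearly optimal controls follow $u_h$.

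For $r\in(0,1)$ let $E_r$ be the set of $(t,x)\in[0,T_n]\times\R^d$ where $\{t/h\}\geq1-r$ or $|S^\ell|\leq r$ for some $\ell$. By (K), we can fix $r$ such that
\[
\mathrm{diam}(A)\,\E\int_s^{T_n}\one_{E_r}(t,X_t)\,\d t\leq\eta/3
\]
for all relaxed controls with $|x|\leq n$. Define $\tilde\pi_k$ like $\pi_k$, with the fractional part replaced by a continuous $1$-periodic function that takes values in $[0,1]$ and agrees with it on $[0,1-r]$. Choose $r'\leq\eta/(3T)$ so small that the balls of radius $r'$ about the $u_k$ are disjoint and $|H(\cdot,u)-H_k|\leq\veps r/(2p)$ on the $k$-th ball for $t\leq T_n$. Put
\begin{align*}
\lambda(t,i,u)&=\chi(t)\sum_{k=1}^p\big(1-d_A(u,u_k)/r'\big)^+\,\tilde\pi_k(t,i),\\
f'&=f+(H-H^0)+\lambda-\min_u(H+\lambda).
\end{align*}
The added terms vanish near $T$, so $f'\in\C$. Moreover $\|f'-f\|\leq11\veps$, and $f'-f\in\C_0$ in case (b). Lemma \ref{l-hjb} applies to $v$ and $f'$, with
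\[
\Gamma=H+\lambda-\min_u(H+\lambda).
\]

Suppose that $t\leq T_n$, $(t,x)\notin E_r$ and $d_A(u,u_h(t,x,i))\geq r'$. If $u$ lies in the open ball about $u_k$, then $u_k\neq u_h$ and $H+\lambda\geq H_k+\pi_k-\veps r/(2p)$ at $u$. So \eqref{e-diff} gives $\Gamma\geq\veps r/(2p)$. If $u$ lies in none of the balls, then $\lambda=0$ at $u$, and the choice of the $u_k$ gives $\Gamma\geq\veps$. Together with \eqref{e-ver}, this shows that every relaxed control with $|x|\leq n$ satisfies
\[
\E\int_s^{T_n}\!\!\int_Ad_A\big(u,u_h(t,X_t,\La_t)\big)\,\mu_t(\d u)\d t\leq\frac{2\eta}3+\frac{2p\,\mathrm{diam}(A)}{\veps r}\big(J_{f'}-V_{f'}\big).
\]
An optimal relaxed control for another cost $f''$ has $J_{f'}-V_{f'}\leq2T\|f''-f'\|$. Thus the right side is at most $\eta$ for all $f''$ in a neighbourhood of $f'$. Lemma \ref{l-track} gives $f'\in\G_n$, with $u^{(n)}=u_h$.

\textbf{Step 3}. We construct the optimal feedback control for $f\in\G$.

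Let $u^*=\lim_nu^{(n)}$ where the limit exists, and let $u^*$ be a fixed action elsewhere. Fix $(s,x,i)$. An optimal relaxed control exists by the usual compactness argument \cite{ENJ,HL}. Indeed, the laws of $(X,\La,\mu_t(\d u)\d t)$ are tight because the coefficients are bounded and $A$ is compact, the martingale problem is closed under weak limits, and $J_f$ is lower semicontinuous.

Summing \eqref{e-conc} over large $n$, we see that $u^{(n)}(t,X_t,\La_t)\to u$ for $\mu_t$-almost every $u$, for almost every $(t,\omega)$. So we may take $\mu_t=\delta_{u_t}$ with $u_t=u^*(t,X_t,\La_{t-})$. This control is observable, hence $n$-trackable for all large $n$.

Let $P$ and $W$ be given by Lemma \ref{l-rot}. Then $W$ is a Brownian motion. The matrix
\[
O_t=(\sigma^{-1}a^{1/2})(X_t,\La_{t-},u_t)\,P_t^{\top}
\]
is orthogonal, and \eqref{e-X} holds with $W$ in place of $B$. By the representation theorem for point processes \cite{EL}, an extension of the filtered space, on which $W$ is still a Brownian motion, carries a Poisson measure $\Po$ for which \eqref{e-L} holds. (Give each jump of $\La$ a uniform mark in its interval, and fill the rest of the mark space with independent Poisson points.) A Brownian motion and a Poisson measure in a common filtration are independent.

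It remains to see that $(X,\La)$ is adapted to $(W,\Po)$. Let $\varsigma_0=s$, and let $\varsigma_1<\varsigma_2<\cdots$ be the times of the atoms of $\Po$. Suppose that $\La_{\cdot\wedge\varsigma_k}$ is adapted. On $\{t<\varsigma_{k+1}\}$, Lemma \ref{l-rot} expresses $X_t$ through the paths of $W$ and $\La_{\cdot\wedge\varsigma_k}$ up to $t$. By continuity, $X_{\cdot\wedge\varsigma_{k+1}}$ is adapted. Since $u_t=u^*(t,X_t,\La_{t-})$, equation \eqref{e-L} shows that $\La_{\cdot\wedge\varsigma_{k+1}}$ is adapted. This completes the induction.

Thus $(u,O)$ is predictable both for the state and for the noise. Applying the same functional to the given noise, we obtain a feedback control with the minimal relaxed cost. \qed

\subsection{Proofs of Lemmas \ref{l-track} and \ref{l-rot}}\label{s-lem}

\noindent\textbf{Proof of Lemma \ref{l-track}.}
Put $L=1+\max_\ell\sup|DG^\ell|$ and $\gamma=1/(3m+3)$. A large constant $K$ will be fixed in Step 4. Let
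\[
\delta=\min\{1/n,\ 1/(4K),\ \gamma/(2L)\}.
\]
Constants $C$ do not depend on $h$, $K$, $\delta$ or the control. Terms $o(\cdot)$ refer to $h\to0$. They are deterministic, and uniform over the controls and the time intervals considered.

\textbf{Step 1}. We construct $Y$ and $R$.

Let $b_h(t,y,i)=b(y,i,u_h(t,y,i))$ and $\sigma_h(t,y,i)=a^{1/2}(y,i,u_h(t,y,i))$. For $t\leq T_n$ let $\tilde b,\tilde\sigma$ be mollifications of these in $y$; for $t>T_n$ let $\tilde b=0$ and $\tilde\sigma=\sqrt\kappa\,\mathrm{Id}$. Then $\tilde\sigma$ is symmetric and $\tilde\sigma\geq\sqrt\kappa\,\mathrm{Id}$. Write $\tilde b_t,\tilde\sigma_t$ for their values at $(t,Y_t,\La_t)$, and put
\begin{align*}
e_t={}&|b_t-b_h(t,X_t,\La_t)|+\|\sigma_t-\sigma_h(t,X_t,\La_t)\|\\
&+|\tilde b_t-b_h(t,Y_t,\La_t)|+\|\tilde\sigma_t-\sigma_h(t,Y_t,\La_t)\|.
\end{align*}
By (H1) and (K), for each $h$ we can choose $\eta$ and the mollification so that, whatever $R$ is,
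\begin{equation}\label{e-err}
\E\int_s^{T_n}e_t^2\,\d t\leq h^5.
\end{equation}
Let $Z=X-Y$. Let $I_t^\ell$ be the indicator of $\{S^\ell(t,X_t)S^\ell(t,Y_t)\leq0\}$, and $I_t=\sum_\ell I^\ell_t$. The matrix $a^{1/2}$ is Lipschitz in $x$ by (H1) and (H2). So \eqref{e-sign} gives
\begin{equation}\label{e-mis}
|b_t-\tilde b_t|+\|\sigma_t-\tilde\sigma_t\|\leq C(|Z_t|+I_t)+e_t.
\end{equation}
Also,
\begin{equation}\label{e-near}
I^\ell_t=1\quad\Longrightarrow\quad|S^\ell(t,X_t)|\leq|G^\ell(t,X_t)-G^\ell(t,Y_t)|\leq L|Z_t|.
\end{equation}

We define stopping times $\tau_0=s<\tau_0'\leq\tau_1<\tau_1'\leq\cdots$. Given $\tau_k$, put $g^\ell_k=G^\ell(\tau_k,X_{\tau_k})$. At most $m$ times $t\in(\tau_k,\tau_k+h)$ satisfy $t/h-g_k^\ell\in\mathbb Z$ for some $\ell$. Divide this interval into $m+1$ equal open parts and take the first part containing no such time. Let $[\tau_k',\tau_k'+\gamma h]$ be its middle third. Then $\gamma h\leq\tau_k'-\tau_k\leq(1-2\gamma)h$, and
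\begin{equation}\label{e-free}
\big|\{t/h\}-g^\ell_k\big|\geq\gamma\qquad\text{for all $\ell$ and all }t\in[\tau_k',\tau_k'+\gamma h].
\end{equation}
On $(\tau_k,\tau_k']$ take $R=\mathrm{Id}$. After $\tau_k'$ take
\[
R_t=\mathrm{Id}-2\nu_t\nu_t^{\top},\qquad\nu_t=\frac{(\sigma_t+\tilde\sigma_t)^{-1}Z_t}{|(\sigma_t+\tilde\sigma_t)^{-1}Z_t|},
\]
until the time
\[
\tau_{k+1}=\inf\{t\geq\tau_k';\,|Z_t|\leq h^2\}\wedge(\tau_k'+\gamma h).
\]
As long as $|Z_t|\geq h^2$, the coefficient $\tilde\sigma_tR_t$ is Lipschitz in $Y_t$. Hence $Y$ is well defined and $(\F_t)$-adapted, and $R$ has a predictable version.

Let $\zeta$ be the first of the following times: $T_n$; the first time that $|Z_t|=\delta$; the first time that $|X_t-X_{\tau_k}|=h^{1/3}$ with $t\in[\tau_k,\tau_{k+1}]$ for some $k$. After $\zeta$ put $R=\mathrm{Id}$. There are at most $C/h$ indices $k$ with $\tau_k<\zeta$. By the eighth moment bound for increments of $X$, the third alternative occurs with probability at most $Ch^{-1}h^4h^{-8/3}=o(1)$.

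\textbf{Step 2}. We prove some occupation estimates.

Let $S$ be a real It\^o process between two bounded stopping times, with drift at most $-1/(2h)$ and $\d\langle S\rangle\leq\frac M2\d t$. Then, also conditionally on the initial $\sigma$-field,
\begin{equation}\label{e-occ}
\E\int\frac{M\,\d t}{S_t^2+M^2h^2}\leq4\pi,\qquad
\E\int\one_{\{|S_t|\leq r\}}\,\d\langle S\rangle_t\leq4Mhr\quad(r>0).
\end{equation}
For the first bound, $F(y)=\arctan(y/Mh)$ satisfies $|F''|\leq F'/(Mh)$, so $F(S)$ has drift at most $-F'(S)/(4h)$. For the second, apply the It\^o--Tanaka formula to $\min\{1,\exp((S-c)/Mh)\}$. Its absolutely continuous drift is nonpositive, so the expected local time at each level $c$ is at most $2Mh$. Now use the occupation formula.

For small $h$ and within one period, \eqref{e-occ} applies with $M=C$ to $S^\ell(t,X_t)$, to $S^\ell(t,Y_t)$ and to their convex combinations.

Put $\rho_t=(|Z_t|^2+h^2)^{1/2}$ and $S_t=S^\ell(t,X_t)$. Take a smooth nondecreasing function $\Psi$ with $\Psi'=1$ on $[-L,L]$ and $\Psi'=0$ outside $[-2L,2L]$. By It\^o's formula and \eqref{e-near}, within one period the drift of $\Psi(S_t/\rho_t)$ is at most
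\[
-\frac{\Psi'(S_t/\rho_t)}{h\rho_t}+C\big(1+\rho_t^{-2}\big)\one_{\{|S_t|\leq2L\rho_t\}}
\leq-\frac{I^\ell_t}{h\rho_t}+C+\frac{C}{S_t^2+h^2}.
\]
The function $\Psi$ is bounded, and an interval of length $h$ meets at most two periods. So for every stopping time $\tau\leq T_n$ we obtain the first of the bounds
\begin{equation}\label{e-A}
\E[\mathcal A_\tau|\F_\tau]\leq Ch,\qquad\E[\mathcal A_\tau^4|\F_\tau]\leq Ch^4,\qquad\text{where }\ \mathcal A_\tau=\int_\tau^{(\tau+h)\wedge T_n}\frac{I_t}{\rho_t}\,\d t.
\end{equation}
The second follows by writing $\mathcal A_\tau^4$ as an iterated integral and using the first four times.

\textbf{Step 3}. We estimate $Z$ on $J=[\tau_k,\tau_k'\wedge\zeta]$, where $R=\mathrm{Id}$.

In this step we work on $\{\tau_k<\zeta\}$, and all expectations and probabilities are conditional on $\F_{\tau_k}$. By \eqref{e-mis}, the drift of $\rho$ on $J$ is at most $C+C(I_t+e_t^2)/\rho_t$. Therefore \eqref{e-A} gives
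\begin{equation}\label{e-crude}
\E|Z_{\tau_k'\wedge\zeta}|\leq|Z_{\tau_k}|+Ch+\frac Ch\,\E\int_Je_t^2\,\d t.
\end{equation}

Call the index $k$ \emph{good} if
\begin{equation}\label{e-good}
|Z_{\tau_k}|\leq h^2,\qquad|g_k^\ell-g_k^{\ell'}|>2h^{1/4}\ \text{ for }\ell\neq\ell',\qquad\E\int_Je_t^2\,\d t\leq h^4.
\end{equation}
We claim that for good $k$,
\begin{equation}\label{e-fine}
\E\sup_J|Z|^2=o(h^2).
\end{equation}

By \eqref{e-mis} and Doob's inequality, for small $h$,
\begin{equation}\label{e-doob}
\E\sup_J|Z|^2\leq Ch^4+C\,\E\int_JI_t\,\d t.
\end{equation}
Since $\int_JI\,\d t\leq\mathcal A_{\tau_k}\sup_J\rho$, it follows from \eqref{e-A} that $\E\sup_J\rho^2\leq Ch^2+Ch(\E\sup_J\rho^2)^{1/2}$. Hence, using H\"older's inequality for the second bound,
\begin{equation}\label{e-ui}
\E\sup_J\rho^2\leq Ch^2,\qquad\E\Big[\one_E\int_JI_t\,\d t\Big]\leq Ch^2\,\p(E)^{1/4}\quad\text{for every event }E.
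\end{equation}

By \eqref{e-doob}, it suffices to show that $\E\int_JI^\ell_t\d t=o(h^2)$ for each $\ell$. By \eqref{e-ui}, we may for this purpose stop $J$ when $|Z|$ reaches $h^{1/3}$. Then, by \eqref{e-near} and the definition of $\zeta$, the process $I^\ell$ vanishes on $J$ outside
\[
U^\ell=\big\{t\in[\tau_k,\tau_k'];\ |\{t/h\}-g_k^\ell|\leq h^{1/4}\big\}.
\]
Because $\tau_k'-\tau_k\leq(1-2\gamma)h$, each nonempty $U^\ell$ is an interval within one period. These intervals are disjoint by \eqref{e-good}, and they are known at time $\tau_k$. We treat them by induction, in chronological order.

Fix $\ell$, assume the bound for all earlier intervals, and let $J'$ be the part of $J$ up to the end of $U^\ell$. Put
\[
\xi_t=G^\ell(t,X_t)-G^\ell(t,Y_t),\qquad p_t=DG^\ell(t,X_t).
\]
On $J'$, the drift of $\xi$ is bounded in absolute value by $o(1)+C(I_t+e_t)$. The expected integral of this bound is $o(h)$.

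For $\theta\in[0,1]$ let $S^{(\theta)}_t=(1-\theta)S^\ell(t,X_t)+\theta S^\ell(t,Y_t)$. Let $m_t$ be the minimum over $\theta$ of its quadratic variation rate. Since $(1-\theta)\sigma_t+\theta\tilde\sigma_t\geq\sqrt\kappa\,\mathrm{Id}$, we have $m_t\geq\frac\kappa2|p_t|^2-C|Z_t|^2$. Therefore, on $J'$,
\begin{equation}\label{e-qv}
\frac{\d\langle\xi\rangle_t}{\d t}\leq C|Z_t|^2+2|p_t|^2\|\sigma_t-\tilde\sigma_t\|^2\leq Cm_tI^\ell_t+\varrho_t,\qquad\E\int_{J'}\varrho_t\,\d t=o(h^2).
\end{equation}
Here $\varrho_t$ is $C$ times the sum of $|Z_t|^2$, $e_t^2$ and the indicators belonging to earlier intervals.

If $I_t^\ell=1$ and $\xi_t\neq0$, then the affine function $\theta\mapsto S_t^{(\theta)}$ has a zero in $[0,1]$ and slope $-\xi_t$. Thus
\[
\liminf_{r\downarrow0}\frac1r\int_0^1\one_{\{|S^{(\theta)}_t|\leq r\}}\,\d\theta\geq\frac1{|\xi_t|}.
\]
Fatou's lemma and the second bound in \eqref{e-occ}, applied on $J\cap U^\ell$, give
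\begin{equation}\label{e-lg}
\E\int_{J'}\frac{m_tI_t^\ell}{|\xi_t|}\one_{\{\xi_t\neq0\}}\,\d t\leq Ch.
\end{equation}

Given $\veps\in(0,1)$, take a Yamada--Watanabe function $\psi\in C^2(\R)$. That is, $|y|-\veps\leq\psi(y)\leq|y|$, $|\psi'|\leq1$, $0\leq\psi''(y)\leq\veps/|y|$, and $\psi''$ has compact support in $\R\setminus\{0\}$. Apply It\^o's formula to $\psi(\xi/h)$ and use $|\xi_{\tau_k}|\leq Lh^2$, \eqref{e-qv} and \eqref{e-lg}. We get
\[
\E|\xi_\tau|\leq\big(C\veps+o(1)\big)h
\]
for every stopping time $\tau$ with values in $J'$. As $\veps$ is arbitrary, $\sup_{J'}|\xi|/h\to0$ in probability. So \eqref{e-near} and \eqref{e-ui} yield, for every $\veps\in(0,1)$,
\[
\E\int_JI^\ell_t\,\d t\leq o(h^2)+\E\int_{J\cap U^\ell}\one_{\{|S^\ell(t,X_t)|\leq\veps h\}}\,\d t.
\]

On $J$ we have $|p_t-p_{\tau_k}|=o(1)$. If $|p_{\tau_k}|>\veps^{1/4}$, the quadratic variation rate of $S^\ell(t,X_t)$ is at least $\kappa\sqrt\veps/4$. The second bound in \eqref{e-occ} then shows that the last term is at most $C\sqrt\veps\,h^2$. If $|p_{\tau_k}|\leq\veps^{1/4}$, the first bound in \eqref{e-occ} applies with $M=C\sqrt\veps\geq\veps$ and gives the same estimate. Hence $\E\int_JI^\ell_t\,\d t=o(h^2)$. This completes the induction and proves \eqref{e-fine}.

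\textbf{Step 4}. We estimate $Z$ during reflection and sum over $k$.

On $(\tau_k',\tau_{k+1}\wedge\zeta]$, \eqref{e-free} gives $|S^\ell(t,X_t)|\geq\gamma-Ch^{1/3}>L\delta$, so $I_t=0$. The diffusion matrix of $Z$ is $\sigma_t-\tilde\sigma_tR_t$. It maps $\nu_t$ to $(\sigma_t+\tilde\sigma_t)\nu_t$, which is parallel to $Z_t$ and has length at least $2\sqrt\kappa$. On $\nu_t^\perp$ it agrees with $\sigma_t-\tilde\sigma_t$. Since $|Z_t|\geq h^2$, the process $|Z|$ has drift at most $C+Ce_t^2/h^2$ and quadratic variation rate at least $4\kappa$.

The function $\phi(r)=r-Kr^2$ is concave, and $\frac12\leq\phi'\leq1$ on $[0,\delta]$. During reflection, the drift of $\phi(|Z|)$ is at most
\begin{equation}\label{e-refl}
C-4\kappa K+Ce_t^2/h^2.
\end{equation}
On $J$, the conditional expectation of the increment of $\phi(|Z|)$ is $o(h)$ at most if $k$ is good, by \eqref{e-fine}. For any $k$ it is bounded by the last two terms in \eqref{e-crude}, by concavity.

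Let $\Theta$ be the total time spent reflecting. We count the indices with $\tau_k<\zeta$ that violate each condition in \eqref{e-good}.
\begin{itemize}
\item If $|Z_{\tau_k}|>h^2$, the preceding reflection lasted its full length $\gamma h$. There are at most $\Theta/(\gamma h)$ such indices.
\item If the second condition fails, then with conditional probability at least $1/2$ we have $\min_{\ell\neq\ell'}|G^\ell-G^{\ell'}|(t,X_t)\leq3h^{1/4}$ throughout $[\tau_k,(\tau_k+\gamma h)\wedge T_n]$. By (K) and the assumption on the $G^\ell$, the expected total time with this property is $o(1)$. So the expected number of such indices is $o(1/h)$.
\item By \eqref{e-err}, the expected number of indices violating the third condition is at most $h$.
\end{itemize}
Adding all the increments and using \eqref{e-err} and \eqref{e-refl}, we obtain
\[
\E\,\phi(|Z_\zeta|)\leq\big(C+C/\gamma-4\kappa K\big)\E\Theta+o(1).
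\]
Fix $K$ so that the coefficient is at most $-1$. Then $\E\Theta+\E|Z_\zeta|=o(1)$, and consequently $\p(\zeta<T_n)=o(1)$. Since $|Z|\leq\delta\leq1/n$ up to time $\zeta$, the control is $n$-trackable for small $h$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{l-rot}.}
Let $\mathscr O$ be the complete metric space of predictable $\mathrm O(d)$-valued processes, with the $L^2(\d t\otimes\p)$ distance. Write $W^P=\int_s^\cdot P\,\d\beta$. For rational $t\in(s,T)$ and $k\geq1$, let $\mathscr O_{t,k}$ be the set of $P$ for which some bounded continuous function $\Phi$ of the paths satisfies
\[
\E\big[1\wedge|X_t-\Phi(W^P_{[s,t]},\La_{[s,t]})|\big]<1/k.
\]
This set is open. It suffices to prove that it is dense. Any $P$ in the intersection of all the $\mathscr O_{t,k}$ then has the required property at rational times, and at all times by continuity.

Consider processes of the form
\[
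P_r=\mathsf P_r(X,\La)=\sum_j\mathsf p_j(X_{[s,t_j]},\La_{[s,t_j]})\,\one_{(t_j,t_{j+1}]}(r),
\]
where $(t_j)$ is a finite partition of $[s,T]$, and each $\mathsf p_j$ is Borel, takes finitely many values in $\mathrm O(d)$ and is continuous at almost every path. These are dense in $\mathscr O$, because predictable sets can be approximated by finite unions of rectangles, and Borel sets of paths by continuity sets.

Fix such a $P$. Let $(Y^n,R^n)$ be given by $n$-trackability, and put $P^n=\mathsf P(Y^n,\La)R^n$. Then $Y^n\to X$ in probability, uniformly on compact subsets of $[s,T)$, and $R^n\to\mathrm{Id}$ in $\mathscr O$. Hence $P^n\to P$. Equation \eqref{e-Y} becomes
\[
\d Y^n_r=\tilde b^n(r,Y^n_r,\La_r)\,\d r+\tilde\sigma^n(r,Y^n_r,\La_r)\,\mathsf P_r(Y^n,\La)^{\top}\,\d W_r^{P^n}.
\]
On $(t_j,t_{j+1}]$ the matrix $\mathsf P_r$ is already known at time $t_j$, and the remaining coefficients are Lipschitz. Picard iteration on the successive intervals shows that $Y^n_t$ is almost surely a Borel function of $(W^{P^n}_{[s,t]},\La_{[s,t]})$. Such a function can be approximated in probability by bounded continuous ones. Since $Y^n_t\to X_t$ in probability, $P^n\in\mathscr O_{t,k}$ for large $n$. \qed

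\section{Costs without optimal controls}

In this section we show that Theorem \ref{t1} cannot be extended to all costs, or even to a dense open set of costs. Consider the system
\begin{equation}\label{e-two}
\d X_t=u_tO_t\,\d B_t,\qquad u_t\in A=\{1,2\},\qquad N=1,\qquad g=0.
\end{equation}
Let $\mathscr K$ be the set of $f\in\C$ for which one constant action is optimal from all initial data. This set is closed. Its complement contains every $f$ such that $\min_uf=0$ and neither $f(\cdot,1)$ nor $f(\cdot,2)$ vanishes identically.

\begin{mythm}\label{t2}
Let $d\geq2$. For the system \eqref{e-two}, there is a dense subset of $\C\setminus\mathscr K$ consisting of costs $f$ such that, for every $x\in\R^d$, no strong control attains $V_f(0,x)$. This remains true if $B$ has any dimension $d'\geq d$ and $O_t$ is any $d\times d'$ matrix with $O_tO_t^\top=\mathrm{Id}$.
\end{mythm}

\begin{proof}
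\textbf{Step 1}. We insert a fine pattern near a point where the two actions tie.

Let $f\notin\mathscr K$ be Lipschitz, and let $\veps>0$. Take $w$ from Lemma \ref{l-hjb} and put $\Gamma=\partial_tw+L^uw+f$. The two closed sets $\{\Gamma(\cdot,u)=0\}$ cover the connected set $(0,T)\times\R^d$. Neither covers it alone, since $f\notin\mathscr K$. So they meet, and both $\Gamma(\cdot,1)$ and $\Gamma(\cdot,2)$ are less than $\veps$ near a common point. By translation, we may assume that this point lies on the hyperplane $\{x^1=0\}$. Choose a continuous cutoff $\chi_0$ with values in $[0,1]$, compactly supported in that neighbourhood and equal to $1$ on an open box $\mathcal B$ around the point.

Let $Q_1,Q_2,\dots$ be the open cubes of a Whitney decomposition of $\R^d\setminus\{x^1=0\}$, so that $\mathrm{diam}\,Q_j\leq\inf_{Q_j}|x^1|$. Put $r_j(t)=\mathrm{sgn}\sin(2^{n_j}\pi t)$, with integers $n_j$ to be chosen. Define disjoint open sets, covering almost all of $\mathcal B$, by
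\[
D_u=\mathcal B\cap\bigcup_j\{(t,x);\ x\in Q_j,\ r_j(t)=2u-3\},\qquad u=1,2.
\]
Let
\[
\Gamma_0(t,x,u)=1\wedge\mathrm{dist}\big((t,x),D_{3-u}^c\big),\qquad f'=f-\chi_0\Gamma+\veps\Gamma_0.
\]
Then $f'\in\C$ and $\|f'-f\|\leq\veps$. The function $\partial_tw+L^uw+f'=(1-\chi_0)\Gamma+\veps\Gamma_0$ has minimum zero over $u$. By \eqref{e-ver}, an optimal control for $f'$ must satisfy
\begin{equation}\label{e-forced}
u_t=u\quad\text{for almost every $(t,\omega)$ with }(t,X_t)\in D_u.
\end{equation}

It remains to choose the $n_j$. Let $\omega_0:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\frac12]$ and equal to $0$ on $[1,\infty)$. Put
\[
k(x,y)=\frac1{|x-y|}\,\omega_0\Big(\frac{|x^1|}{|x-y|}\Big),\qquad k(x,x)=0.
\]
This function vanishes on $Q_j\times Q_j$, and it is bounded and uniformly continuous on $Q_j\times\R^d$. Consider any pair of continuous martingales $X,Y$, each with covariance rate between $\mathrm{Id}$ and $4\,\mathrm{Id}$. For $j\neq l$ let
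\begin{align*}
F_{jl}(t)&=\E\big[\one_{\mathcal B}(t,X_t)\one_{\mathcal B}(t,Y_t)\one_{Q_j}(X_t)\one_{Q_l}(Y_t)\,k(X_t,Y_t)\big],\\
\Delta_{jl}&=\int_0^Tr_j(t)r_l(t)F_{jl}(t)\,\d t.
\end{align*}
For fixed $j,l$, the functions $F_{jl}$ form a totally bounded subset of $L^1(0,T)$. Indeed, Krylov's estimate lets us replace the indicators by continuous functions with compact support, with an error that is small uniformly in the starting point, and the resulting family is equicontinuous. The functions $r_jr_l$ tend weakly to zero as $n_l\to\infty$ with $n_j$ fixed. So we can choose $n_1<n_2<\cdots$ successively such that
\begin{equation}\label{e-delta}
|\Delta_{jl}|\leq2^{-j-l}\qquad\text{for all $j\neq l$ and all such pairs }(X,Y).
\end{equation}

\textbf{Step 2}. We compare a strong optimum with a nearby copy.

Suppose that a strong control from $(0,x)$ satisfies \eqref{e-forced}. Let $B'$ be an independent Brownian motion and let $\theta\in(0,1)$. Let $(u',O',Y)$ be the same functional of $\theta B+\sqrt{1-\theta^2}B'$ and $\Po$ as $(u,O,X)$ is of $B$ and $\Po$. Then $Z=X-Y$ is a martingale. By the $L^2$-continuity of the Ornstein--Uhlenbeck semigroup, $\E\sup|Z|^2\to0$ as $\theta\uparrow1$.

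The pair $(X,Y)$ has covariance rate at least $(1-\theta)\mathrm{Id}$, so $Z_t\neq0$ for almost every $(t,\omega)$. The covariance rate of $Z$ is
\[
(u_t^2+u_t'^2)\mathrm{Id}-\theta u_tu_t'\big(O_tO_t'^{\top}+O_t'O_t^{\top}\big)\geq(u_t-u_t')^2\,\mathrm{Id}.
\]
It\^o's formula for the convex function $(|z|^2+\delta^2)^{1/2}$, with $\delta\downarrow0$, gives
\[
\E\int_0^T\frac{(u_t-u_t')^2}{|Z_t|}\,\d t\leq\frac2{d-1}\,\E|Z_T|.
\]
When both processes are in $\mathcal B$, with $X_t\in Q_j$ and $Y_t\in Q_l$, we have $1=2(u_t-u_t')^2+r_j(t)r_l(t)$ by \eqref{e-forced}. Hence
\[
\E\int_0^T\one_{\mathcal B}(t,X_t)\one_{\mathcal B}(t,Y_t)\,k(X_t,Y_t)\,\d t\leq4\,\E|Z_T|+\sum_{j\neq l}\Delta_{jl}.
\]
Each $\Delta_{jl}$ tends to zero as $\theta\uparrow1$, because its integrand is bounded and vanishes unless $|Z_t|\geq\inf_{Q_j}|x^1|$. By \eqref{e-delta}, the right side tends to zero.

Take a smooth function $\chi\geq0$ with compact support $\mathcal B_0\subset\mathcal B$, equal to $1$ near the chosen point. If $(t,X_t)\in\mathcal B_0$ and $(t,Y_t)\notin\mathcal B$, then $|Z_t|$ is bounded below. Therefore
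\begin{equation}\label{e-k}
\E\int_0^T\one_{\mathcal B_0}(t,X_t)\,k(X_t,Y_t)\,\d t\longrightarrow0\qquad\text{as }\theta\uparrow1.
\end{equation}

\textbf{Step 3}. We bound the same quantity from below by a local time.

Let $\mathsf L$ be the local time of $X^1$ at zero. Put $\psi(y)=((\frac12-y)^+)^3$ and $\rho_t=(|Z_t|^2+\delta^2)^{1/2}$. Apply the It\^o and Tanaka formulas to
\[
\chi(t,X_t)\,\rho_t\,\psi\big(|X_t^1|/\rho_t\big),
\]
which vanishes at times $0$ and $T$. Since $\psi'(0)=-\frac34$, we get
\[
\E\int_0^T\chi(t,X_t)\,\d\mathsf L_t\leq C\,\E\int_0^T\one_{\mathcal B_0}(t,X_t)\big(\rho_t+\rho_t^{-1}\big)\one_{\{|X_t^1|\leq\rho_t/2\}}\,\d t,
\]
with $C$ independent of $\delta$ and $\theta$. The singular part of the integrand is at most $C/|(X_t^1,Z_t)|$. For fixed $\theta$ this is integrable, by It\^o's formula for the smoothed norm of the uniformly elliptic martingale $(X^1,Z)$. Letting $\delta\downarrow0$, we obtain
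\[
\E\int_0^T\chi(t,X_t)\,\d\mathsf L_t\leq C\,\E\int_0^T\big(|Z_t|+\one_{\mathcal B_0}(t,X_t)\,k(X_t,Y_t)\big)\d t.
\]
The left side does not depend on $\theta$, so it is zero by \eqref{e-k}.

However, by the support theorem for uniformly elliptic It\^o processes \cite[Section I.8]{Bass}, with positive probability $X$ crosses $\{x^1=0\}$ while $(t,X_t)$ stays in $\{\chi=1\}$. The process $X^1$ is a time-changed Brownian motion, so its local time increases during such a crossing. This is a contradiction.
\end{proof}

\begin{myrem}\label{rem-shao}
Steps 2 and 3 use only \eqref{e-forced} and $u_t\in[1,2]$. In the setting of \cite{Shao}, take $U=\{1,2\}$, $b=0$, $g=0$, $\sigma(\mu)=\big(\int u\,\mu(\d u)\big)\mathrm{Id}$, and the running cost $\int\Gamma_0(t,x,u)\,\mu(\d u)$. All the hypotheses of \cite[Theorem 2.3]{Shao} hold. The value is zero by Lemma \ref{l-hjb}, and no strong control attains it from time $0$.
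\end{myrem}

\section*{Appendix}

We use the Evans--Krylov and Krylov--Safonov theory \cite{K87,Lie,Wang} in the following form. Assume (H1) and (H2), and fix a regime. For sufficiently small $\alpha>0$, consider
\[
\partial_tw+\min_u\big\{\tfrac12\mathrm{tr}(aD^2w)+b\cdot Dw+c^u\big\}=0,\qquad w(T,\cdot)\in C_b^3.
\]
If the $c^u$ are bounded in $C^{\alpha/2,\alpha}([0,T]\times\R^d)$, this problem has a unique solution in $C^{1+\alpha/2,2+\alpha}$. For $T'<T''<T$, its $C^{\alpha/2,\alpha}$ norm on $[0,T'']\times\R^d$ is bounded in terms of $\sup|w|$ and $\sup|c^u|$. Its $C^{1+\alpha/2,2+\alpha}$ norm on $[0,T']\times\R^d$ is bounded in terms of $\sup|w|$ and the $C^{\alpha/2,\alpha}$ norms of the $c^u$ on $[0,T'']\times\R^d$.

\begin{proof}[Proof of Lemma \ref{l-hjb}]
We first give the verification argument. Suppose that $v$ is bounded, has the stated regularity, and satisfies $\min_u\Gamma=0$. Suppose also that, for every relaxed control,
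\[
\lim_{t\uparrow T}\E\,v(t,X_t,\La_t)=\E\,g(X_T).\tag{A.1}
\]
It\^o's formula and monotone convergence give \eqref{e-ver}. Take times $t_k\uparrow T$ with $t_0=s$. On $(t_k,t_{k+1}]$ use $O=\mathrm{Id}$ and a Borel minimizer of $\Gamma(t_k,X_{t_k},\La_{t_k},\cdot)$. This is a feedback control. Since $\Gamma$ is bounded and uniformly continuous away from $T$, the integral in \eqref{e-ver} can be made arbitrarily small by refining the partition. Thus $V_{f'}=v$. It therefore suffices to construct a solution $w$ satisfying (A.1).

Suppose first that $g\in C_b^3$. Starting from $w^0=0$, let $w^{k+1}(\cdot,i)$ solve the scalar problem with terminal value $g$ and
\[
c^u=f+\sum_{j\neq i}q_{ij}\big(w^k(\cdot,j)-w^k(\cdot,i)\big).
\]
The comparison principle gives
\[
\sup|w^{k+1}-w^k|(t)\leq C\int_t^T\sup|w^k-w^{k-1}|(r)\,\d r,
\]
so $w^k$ converges uniformly. By the two interior estimates, the limit is a classical solution of the system for $t<T$. It is continuous up to $T$, so (A.1) holds and the limit is the value function.

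For general $g$, take uniformly bounded $g_k\in C_b^3$ with $g_k\uparrow g$. The corresponding solutions $w_k$ are value functions, so they are uniformly bounded and increase to some $w$. By the interior estimates, $w$ has the required regularity and solves the system. For every relaxed control,
\[
\E\,w_k(t,X_t,\La_t)\leq(T-t)\|f\|+\E\,g(X_T),
\]
and the same bound holds for $w$. On the other hand, $w\geq w_k$ gives
\[
\liminf_{t\uparrow T}\E\,w(t,X_t,\La_t)\geq\E\,g_k(X_T)
\]
for every $k$. These two bounds prove (A.1).
\end{proof}

\end{document}
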